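# Exact Conditions and the Exact Horizon for Data-driven Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the prediction of the output of an unknown linear time-invariant (LTI) system from finitely many noise-free trajectories, given upper bounds on its lag and order. Stevens and Coulson gave a sufficient condition under which all systems consistent with the data make the same prediction. Without assuming excitation or controllability, we determine the exact horizon over which these systems agree on any prescribed linear function of the output. When they first disagree, the possible values fill at least a line. Whether the horizon reaches a given length is decided with polynomially many arithmetic operations. For the full output, our formula shows that the condition of Stevens and Coulson is also necessary. It also classifies the inputs whose response can be predicted. The full-output equivalence persists, at a modified depth, under open prior assumptions such as stability or controllability, and we compute that depth for controllability.

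## I. Introduction

Data-driven simulation [1] and data-enabled predictive control [2] compute future outputs from recorded trajectories. Their usual justification is the fundamental lemma [3], which asks for a controllable system and a persistently exciting input. Such data determine the response to every input, which is more than a particular prediction requires.

Weaker requirements are known. Yu et al. [4] relax the hypotheses of the fundamental lemma, and Iannelli, Yin and Smith [5] reduce the excitation needed when the simulated input is known in advance. Li et al. [6] characterize uniqueness of the response within the span of the recorded data. The informativity framework [7] asks instead what holds for all systems consistent with the data. For identification, necessary and sufficient conditions are given in [8], [9].

Stevens and Coulson [10] introduced informativity for unique prediction. Their Theorem 1 states that the prediction is unique if the initial trajectory has length at least $L_{\max}$, the largest lag of a consistent system, and a recursive Hankel matrix algorithm succeeds at that depth. They give only upper bounds on $L_{\max}$, draw no general conclusion when the algorithm fails, and leave the classification of predictable inputs open. This leads to the question: *exactly which outputs do the data determine, and for how long?*

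We answer it for noise-free data and known bounds on the lag and order. First, for every matrix $F$ we give a formula for the first time at which $Fy$ is undetermined, and an algorithm that evaluates it (Theorem 1, Algorithm 1). Some outputs may be predictable forever even though the algorithm of [10] fails at its first step. Second, we prove the converse of [10, Theorem 1], with an explicit value of $L_{\max}$ (Theorem 2), and classify the predictable inputs (Corollary 1). Third, we extend the full-output equivalence to open model classes (Theorem 3) and make it explicit for controllable systems (Proposition 1).

Our data invariants, and the idea of perturbing a consistent system along annihilators of the data, follow Camlibel and Rapisarda [9]. The use of shortest paths to find delays is familiar from structured systems [11]. Here the perturbations share one budget of states, and one perturbation may become visible only through another.

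Section II describes behaviors by difference equations, and Section III states the problem. Section IV contains the results, Section V works through two examples, and Section VI concludes.

*Notation:* Intervals $[a,b]$ consist of integers, and $\min\emptyset=\infty$. A window of a signal $w$ is a vector $w_{[a,b]}=(w(a),\dots,w(b))$. The ring of formal power series is $\mathbb R[[\xi]]$. For a scalar or vector series $v$, $\operatorname{ord}v$ is the least exponent with a nonzero coefficient, and $\operatorname{ord}0=\infty$. Signals that vanish at negative times are identified with power series.

## II. Preliminaries

The behavior $\mathcal B$ of the system

$$x(t+1)=Ax(t)+Bu(t),\qquad y(t)=Cx(t)+Du(t)\tag{1}$$

is the set of its trajectories $w=(u,y)$ on $t\ge0$, where $u(t)\in\mathbb R^m$ and $y(t)\in\mathbb R^p$, $p\geq1$. A finite trajectory is a restriction of one of these, and we shift time freely.

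Let $\mathcal O_k=\operatorname{col}(C,\dots,CA^{k-1})$. The trajectories of length $k$ form a space of dimension $mk+\operatorname{rank}\mathcal O_k$, so this rank depends only on $\mathcal B$. The *order* $n(\mathcal B)$ is the least state dimension of a representation (1). The *lag* $\ell(\mathcal B)$ is the least $k$ with $\operatorname{rank}\mathcal O_k=\operatorname{rank}\mathcal O_{k+1}$. Our model class is

$$\mathcal M=\{\mathcal B\mid \ell(\mathcal B)\le L,\ n(\mathcal B)\le N\}.$$

A *law of degree* $k$ is a tuple $a=(a_0,\dots,a_k)$ of row vectors in $\mathbb R^{1\times(m+p)}$. The degree is part of the law, and any coefficient may vanish. A signal *obeys* $a$ if $\sum_{j=0}^k a_jw(t-j)=0$ whenever $[t-k,t]$ lies in its domain. The *lead* of $a$ is the part of $a_0$ that multiplies $y(t)$. *Padding* a law means appending zero coefficients, which raises the degree and keeps the lead.

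A family $\rho=(\rho_1,\dots,\rho_p)$ of laws is *regular* if its leads are linearly independent. We write $\mathcal B(\rho)$ for the set of signals on $t\ge0$ that obey all its laws. The following lemma is classical [12]. We prove it because short trajectories and padded laws matter below.

**Lemma 1.** Let $\rho$ be regular, with degrees $k_1,\dots,k_p$. Then $\mathcal B(\rho)$ is a behavior of order $\sum_i k_i$ and lag $\max_i k_i$. A finite signal is a trajectory of $\mathcal B(\rho)$ if and only if it obeys every $\rho_i$. Every behavior of a system (1) has this form.

*Proof.* Introduce states $x_{i,j}$ for $j\in[1,k_i]$, put $x_{i,j}=0$ for $j>k_i$, and impose

$$\rho_{i,0}w(t)+x_{i,1}(t)=0,\qquad x_{i,j}(t+1)=x_{i,j+1}(t)+\rho_{i,j}w(t)\quad(j\in[1,k_i]).\tag{2}$$

By regularity the first equations can be solved for $y(t)$, so (2) is a system (1). Eliminating the states at positive times gives

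$$\sum_{j=0}^{\min\{t,k_i\}}\rho_{i,j}w(t-j)=-x_{i,t+1}(0).$$

For $t<k_i$ this only selects a coordinate of the initial state, and for $t\ge k_i$ it is the law $\rho_i$. This identifies the finite and infinite trajectories. With zero input, the first $k$ outputs vanish exactly when $x_{i,j}(0)=0$ for all $i$ and all $j\le k$. Hence $\operatorname{rank}\mathcal O_k=\sum_i\min\{k,k_i\}$, which gives the order and the lag.

Conversely, take an observable representation of $\mathcal B$ with $n$ states, and let $C_i$ be row $i$ of $C$. Let $k_i$ be the least $k$ for which $C_iA^k$ is a combination of $C_1A^k,\dots,C_{i-1}A^k$ and the rows of $\mathcal O_k$. Such a dependence persists for larger $k$, so $\sum_i k_i=n$. It also yields a law $\rho_i$ of degree $k_i$ obeyed by $\mathcal B$, and the leads form a unit triangular matrix. Thus $\mathcal B\subseteq\mathcal B(\rho)$. For each input, the outputs of both behaviors form affine spaces of dimension $n$, so the behaviors coincide. ∎

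## III. Problem Statement

Let $\mathcal B^*\in\mathcal M$ be unknown. We are given

- the bounds $L$ and $N$;
- a finite collection $\mathcal D$ of finite trajectories of $\mathcal B^*$, one of which is the initial trajectory $w^{\rm ini}$, of length $T_{\rm ini}\ge0$;
- a future input $u^{\rm f}$ of length $T_{\rm f}\ge1$;
- a matrix $F$ with $p$ columns, which selects the outputs of interest.

The setting of [10] has $F=I$ and one trajectory besides $w^{\rm ini}$. Let $\Sigma$ be the set of *explaining systems*, those in $\mathcal M$ that have every member of $\mathcal D$ as a trajectory.

Place $w^{\rm ini}$ on $[-T_{\rm ini},-1]$ and extend it to earlier times by zeros. Place $u^{\rm f}$ on $[0,T_{\rm f}-1]$ and fix any continuation to later times. A *candidate* is a signal on $\mathbb Z$ with this past and this input. A *response* is a candidate whose restriction to $t\ge-T_{\rm ini}$ is a trajectory of some system in $\Sigma$. The artificial zeros therefore impose no constraint.

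**Definition 1.** The data are *informative for unique prediction of* $Fy$ if all responses have the same values $Fy(t)$, $t\in[0,T_{\rm f}-1]$.

Every explaining system has a response, and every finite response extends to an infinite one. For $F=I$ this is therefore [10, Definition 1].

We recall the algorithm PredictAndWeave of [10] at depth $\lambda\le T_{\rm ini}$. At each step it forms the span of all windows of length $\lambda+1$ of the data and of the trajectory built so far. It seeks a vector in this span that begins with the latest $\lambda$ samples and whose last input is the next value of $u^{\rm f}$. It appends the last sample of that vector, or returns null if there is none.

**Problem 1.** Find necessary and sufficient conditions, checkable from the data, for informativity for unique prediction of $Fy$. When they fail, find the first time at which $Fy$ is undetermined.

## IV. Informativity for Prediction

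We begin by describing $\Sigma$. Let $\mathcal W_k$ be the span of all windows of length $k+1$ of members of $\mathcal D$. This is the image of their Hankel matrices placed side by side. Its annihilator $\mathcal A_k$ is the space of laws of degree $k$ obeyed by all the data. Padding maps $\mathcal A_k$ into $\mathcal A_{k+1}$, so the spaces $\mathcal C_k$ of leads of laws in $\mathcal A_k$ increase with $k$. Lemma 1 applied to $\mathcal B^*$ gives $\dim\mathcal C_L=p$. Define

$$\nu_i=\min\{k\mid\dim\mathcal C_k\ge i\}\quad(i\in[1,p]),\qquad s=N-\sum_i\nu_i.$$

Choose successively laws $r_i\in\mathcal A_{\nu_i}$ with independent leads. The leads of those $r_i$ with $\nu_i\le k$ then form a basis of $\mathcal C_k$.

For a single trajectory, $\nu_p$ and $\sum_i\nu_i$ are the shortest lag and least order found in [9], and the right side of (3) below is the upper bound on the lag given there.

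**Lemma 2.** The set $\Sigma$ consists of the systems $\mathcal B(\rho)$ with $\rho$ regular, $\rho_i\in\mathcal A_{k_i}$, $k_i\le L$ and $\sum_i k_i\le N$. If the degrees are in nondecreasing order, then $k_i\ge\nu_i$. Moreover $s\ge0$, $\mathcal B(r)\in\Sigma$, and the largest lag in $\Sigma$ is

$$L_{\max}=\min\{L,\nu_p+s\}.\tag{3}$$

*Proof.* The first claim is Lemma 1. For ordered degrees, the leads of $\rho_1,\dots,\rho_i$ lie in $\mathcal C_{k_i}$, so $k_i\ge\nu_i$. Applying this to $\mathcal B^*$ gives $s\ge0$ and $\mathcal B(r)\in\Sigma$. Finally, $k_p-\nu_p\le\sum_i(k_i-\nu_i)\le s$, and padding $r_p$ to the degree in (3) attains the bound. ∎

We next compare all responses with one nominal response. For a law $a$ and a signal $w$ on $\mathbb Z$, put

$$a*w=\sum_{t\ge0}\Big(\sum_j a_jw(t-j)\Big)\xi^t.$$

Padding does not change this series. By Lemma 1, a candidate $w$ is a response of $\mathcal B(\rho)\in\Sigma$ if and only if, for each $i$,

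$$\text{the coefficient of }\xi^t\text{ in }\rho_i*w\text{ vanishes for all }t\ge\max\{0,k_i-T_{\rm ini}\}.\tag{4}$$

Since $r$ is regular, the series $v_i=r_i*w$ can be prescribed freely, and they determine the candidate $w$ recursively. Let $w^0$, with output $y^0$, be the candidate with all $v_i=0$. It is a response of $\mathcal B(r)$. Let $h_j$ be the signal with zero past and zero input such that $r_j*h_j=1$ and $r_i*h_j=0$ for $i\ne j$, and let $h_j^y$ be its output. By superposition, every candidate satisfies

$$a*w=a*w^0+\sum_j(a*h_j)v_j,\qquad y-y^0=\sum_jh_j^yv_j.\tag{5}$$

The first time at which a signal leaves the span of the data at depth $k$ is

$$\theta_k(w)=\min\{t\ge0\mid w_{[t-k,t]}\notin\mathcal W_k\}=\min_{a\in\mathcal A_k}\operatorname{ord}(a*w).$$

For $j\in[1,p]$ set

$$\tau_0(k)=\begin{cases}\theta_k(w^0),&k\le T_{\rm ini},\\0,&k>T_{\rm ini},\end{cases}\qquad \tau_j(k)=\theta_k(h_j),\qquad\phi_j=\operatorname{ord}(Fh_j^y).$$

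By padding, each of $\tau_0,\dots,\tau_p$ is nonincreasing in $k$.

**Definition 2.** A *chain* is a list of links $(i_1,\kappa_1),\dots,(i_d,\kappa_d)$, $d\ge1$, such that

$$p\ge i_1>\dots>i_d\ge1,\qquad\nu_{i_l}\le\kappa_l\le L,\qquad\sum_l(\kappa_l-\nu_{i_l})\le s.$$

The last sum is its *cost*. Its *weight* is

$$\tau_0(\kappa_1)+\tau_{i_1}(\kappa_2)+\dots+\tau_{i_{d-1}}(\kappa_d)+\phi_{i_d}.\tag{6}$$

We denote the least weight of a chain by $T_F\in\mathbb Z_{\ge0}\cup\{\infty\}$.

A link $(i,\kappa)$ stands for a change of the law $r_i$ that uses $\kappa-\nu_i$ additional states. The nominal response triggers the first change, its effect triggers the second, and so on until $Fy$ is reached. We first show that no disagreement can arrive sooner than along a chain.

**Lemma 3.** Every response satisfies $Fy(t)=Fy^0(t)$ for $0\le t<T_F$.

*Proof.* Let $w$ be a response of $\mathcal B(\rho)\in\Sigma$, with $k_1\le\dots\le k_p$. By (5), $Mv=b$, where

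$$M_{ij}=\rho_i*h_j,\qquad b_i=\rho_i*w-\rho_i*w^0.$$

We have $\operatorname{ord}M_{ij}\ge\tau_j(k_i)$. Also $\operatorname{ord}b_i\ge\tau_0(k_i)$: if $k_i\le T_{\rm ini}$ then $\rho_i*w=0$ by (4), and otherwise the bound is trivial. The constant term of $M$ is the matrix of leads of $\rho$ times the inverse of the matrix of leads of $r$. Hence $\det M$ is a unit of $\mathbb R[[\xi]]$.

For $i=p,\dots,1$ define

$$e_i=\min\Big\{\tau_0(k_i),\ \min_{j>i}\big(e_j+\tau_j(k_i)\big)\Big\}.$$

Since $k_i\le k_{i+1}$ and the functions $\tau_j$ are nonincreasing, every term in this minimum is at least $e_{i+1}$ when $i<p$. Thus $e_1\ge\dots\ge e_p$. It follows that $e_i\le e_j+\tau_j(k_i)$ for all $i$ and $j$, including $j\le i$. The $\mathbb R[[\xi]]$-module

$$\Lambda=\{f\in\mathbb R[[\xi]]^p\mid\operatorname{ord}f_i\ge e_i\text{ for all }i\}$$

therefore contains $b$ and is invariant under $M$. By the Cayley–Hamilton theorem, $M^{-1}$ is a polynomial in $M$ with coefficients in $\mathbb R[[\xi]]$. So $v\in\Lambda$, and (5) gives

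$$\operatorname{ord}F(y-y^0)\ge\min_j(e_j+\phi_j).$$

Unwinding the definition of $e_j$ expresses $e_j+\phi_j$ as the weight of a list of links $(i,k_i)$ with decreasing indices. By Lemma 2 its cost is at most $\sum_i(k_i-\nu_i)\le s$, so it is a chain. Hence $e_j+\phi_j\ge T_F$. ∎

For the converse we must realize a chain by explaining systems and exclude cancellation between different routes to the output.

**Lemma 4.** If $T_F<\infty$, there is a vector $\eta\ne0$ such that, for every $\epsilon\in\mathbb R$, some response satisfies $Fy(T_F)=Fy^0(T_F)+\epsilon\eta$.

*Proof.* Among the chains of weight $T_F$, take one with the fewest links. We claim that

$$\kappa_l<\nu_{i_{l-1}}\qquad(l\in[2,d]).\tag{7}$$

Otherwise, replace links $l-1$ and $l$ by the single link $(i_l,\kappa_{l-1})$. The cost does not increase, because $\kappa_l\ge\nu_{i_{l-1}}$. The weight loses the term $\tau_{i_{l-1}}(\kappa_l)$ and keeps all others. This contradicts the choice of the chain. In particular, $\kappa_1>\dots>\kappa_d$.

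For $l\ge2$ choose $a_l\in\mathcal A_{\kappa_l}$ with $\operatorname{ord}(a_l*h_{i_{l-1}})=\tau_{i_{l-1}}(\kappa_l)$. Subtract a combination of the padded laws $r_i$ with $\nu_i\le\kappa_l$ so that the lead of $a_l$ becomes zero. By (7), $r_{i_{l-1}}$ is not among these laws, so $a_l*h_{i_{l-1}}$ is unchanged. Put $b_l=a_l*w^0$.

If $\kappa_1\le T_{\rm ini}$, choose in the same way $a_1\in\mathcal A_{\kappa_1}$ with zero lead such that $b_1=a_1*w^0$ has order $\tau_0(\kappa_1)$. This is possible because $r_i*w^0=0$ for all $i$. If $\kappa_1>T_{\rm ini}$, put $a_1=0$ and $b_1=1$. In both cases $\operatorname{ord}b_l\ge\tau_0(\kappa_l)$ for all $l$, with equality for $l=1$.

Let $\epsilon_1=\epsilon$ and $\epsilon_l=1$ for $l\ge2$. Form $\rho$ from $r$ by padding each $r_{i_l}$ to degree $\kappa_l$ and subtracting $\epsilon_la_l$. The leads are unchanged and the cost is at most $s$, so $\mathcal B(\rho)\in\Sigma$ for every $\epsilon$.

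Put $K_{ll'}=a_l*h_{i_{l'}}$. Since $a_l$ has zero lead,

$$\operatorname{ord}K_{ll'}\ge\tau^+_{i_{l'}}(\kappa_l),\qquad\text{where }\tau_j^+=\max\{1,\tau_j\}.$$

The equations

$$v_{i_l}=\epsilon_l\Big(b_l+\sum_{l'}K_{ll'}v_{i_{l'}}\Big),\qquad v_i=0\ \text{ for }i\notin\{i_1,\dots,i_d\},$$

are therefore solved by a geometric series that converges in $\mathbb R[[\xi]]$. By (5), the corresponding candidate has $\rho_i*w=0$ for all $i$, except that $\rho_{i_1}*w$ is the constant $\epsilon$ when $\kappa_1>T_{\rm ini}$. By (4), $w$ is a response in either case. It satisfies

$$F(y-y^0)=\sum_{(l_1,\dots,l_n)}\epsilon_{l_1}\cdots\epsilon_{l_n}\,(Fh^y_{i_{l_n}})\,K_{l_nl_{n-1}}\cdots K_{l_2l_1}b_{l_1},\tag{8}$$

where the sum runs over all nonempty finite sequences in $[1,d]$.

The term of $(1,2,\dots,d)$ is $\epsilon$ times a fixed series of order exactly $T_F$. It remains to show that every other term has larger order. The order of a term is at least

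$$\omega(l_1,\dots,l_n)=\tau_0(\kappa_{l_1})+\sum_{c=1}^{n-1}\tau^+_{i_{l_c}}(\kappa_{l_{c+1}})+\phi_{i_{l_n}}.$$

A strictly increasing sequence selects a subchain, so it has $\omega\ge T_F$. If the subchain is proper, then $\omega>T_F$, since our chain has the fewest links.

Any other sequence has a position $c$ with $l_{c+1}\le l_c$, and hence $\kappa_{l_{c+1}}\ge\kappa_{l_c}$. Delete $l_c$. The summand evaluated at $\kappa_{l_c}$ is now evaluated at $\kappa_{l_{c+1}}$, so it does not increase. The summand $\tau^+_{i_{l_c}}(\kappa_{l_{c+1}})\ge1$ disappears. Thus the old value of $\omega$ is at least the new value plus one. Repeated deletion ends at a strictly increasing sequence, so the original sequence has $\omega\ge T_F+1$.

The coefficient of $\xi^{T_F}$ in (8) is therefore $\epsilon\eta$, with $\eta\neq0$ independent of $\epsilon$. ∎

There may be exponentially many chains, but Algorithm 1 avoids listing them.

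**Algorithm 1** (Prediction with exact horizon).

1. Compute $\mathcal A_0,\dots,\mathcal A_L$, the indices $\nu_i$, the laws $r_i$, and $\bar s=\min\{s,pL\}$.
2. Compute $w^0,h_1,\dots,h_p$ on $[0,T_{\rm f}-1]$. Compute all $\tau_j(k)$, $k\le L$, and all $\phi_j$, replacing values above $T_{\rm f}$ by $T_{\rm f}$.
3. For $j=p,\dots,1$ and $b\in[0,\bar s]$, compute
$$V(j,b)=\min_{\nu_j\le\kappa\le\min\{L,\nu_j+b\}}\ \min\Big\{\tau_0(\kappa),\ \min_{i>j}\big[V(i,b-\kappa+\nu_j)+\tau_i(\kappa)\big]\Big\}.$$
4. Return $T=\min\{T_{\rm f},\min_j[V(j,\bar s)+\phi_j]\}$ and the values $Fy^0(t)$, $0\le t<T$.

**Theorem 1.** In the setting of Section III, the data are informative for unique prediction of $Fy$ if and only if $T_{\rm f}\le T_F$. All responses agree with $Fy^0$ on $0\le t<T_F$. If $T_F<\infty$, the possible values of $Fy(T_F)$ contain a line. Algorithm 1 returns $T=\min\{T_{\rm f},T_F\}$, using a number of exact arithmetic operations polynomial in $L$, $T_{\rm f}$ and the sizes of $\mathcal D$ and $F$.

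*Proof.* The first three statements follow from Lemmas 3 and 4. By induction, $V(j,b)$ is the least weight, without the term $\phi_j$, of a chain that ends at index $j$ and has cost at most $b$. No chain costs more than $pL$, and truncating the terms of (6) at $T_{\rm f}$ does not change $\min\{T_{\rm f},T_F\}$. Steps 1 and 2 use Gaussian elimination and linear recursions of polynomial size. Step 3 takes $O(p^2(\bar s+1)(L+1))$ operations. ∎

In particular, $T_F$ does not depend on the choice of $r$. The prediction is exact before $T_F$, and no finite error bound is valid at $T_F$. Taking $F=I$ gives the converse of [10, Theorem 1].

**Theorem 2.** In the setting of Section III, let $\lambda=L_{\max}$ be given by (3). The following are equivalent:

(i) the data are informative for unique prediction of $y$;

(ii) $T_{\rm ini}\ge\lambda$, and for some $y^{\rm f}$ every window of length $\lambda+1$ of $w^{\rm ini}$ followed by $(u^{\rm f},y^{\rm f})$ lies in $\mathcal W_\lambda$;

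(iii) $T_{\rm ini}\ge\lambda$, and PredictAndWeave at depth $\lambda$ does not return null.

If they fail, the set of possible future outputs is unbounded.

*Proof.* Since $\lambda\ge\nu_p$, the padded laws $r_i$ annihilate $\mathcal W_\lambda$. The last output of a vector in $\mathcal W_\lambda$ is thus determined by its other entries, and the only possible $y^{\rm f}$ in (ii) is $y^0$. Each window accepted by PredictAndWeave is already in its current span, so that span remains $\mathcal W_\lambda$. Hence (ii) and (iii) are both equivalent to $\tau_0(\lambda)\ge T_{\rm f}$.

For $F=I$, all $\phi_j$ vanish because $h_j^y(0)\ne0$. Every chain has $\kappa_1\le\lambda$, so its weight is at least $\tau_0(\lambda)$. The one-link chain $(p,\lambda)$ attains this value. Thus $T_I=\tau_0(\lambda)$, and Theorem 1 applies. ∎

We can now classify the predictable inputs. For $k\in[0,L]$, let $\sigma(k)$ be the least value of (6), without its first term, over chains with $\kappa_1=k$. This number does not depend on $u^{\rm f}$.

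**Corollary 1.** Fix $\mathcal D$, $L$, $N$, $F$ and $T_{\rm f}$. If $\sigma(k)<T_{\rm f}$ for some $k\in[T_{\rm ini}+1,L]$, then no input makes the data informative for unique prediction of $Fy$. Otherwise, the inputs that do so are exactly the solutions of

$$w^0_{[t-k,t]}\in\mathcal W_k\qquad\text{for }0\le k\le\min\{L,T_{\rm ini}\},\quad0\le t<T_{\rm f}-\sigma(k).$$

They form a possibly empty affine subspace of $\mathbb R^{mT_{\rm f}}$.

*Proof.* We have $T_F=\min_k(\tau_0(k)+\sigma(k))$, and $w^0$ on $[0,T_{\rm f}-1]$ is an affine function of $u^{\rm f}$. Apply Theorem 1. ∎

One often knows more about $\mathcal B^*$ than its membership in $\mathcal M$. Call $\mathcal P\subseteq\mathcal M$ *open* if, whenever $\rho$ is regular and $\mathcal B(\rho)\in\mathcal P$, all sufficiently close families with the same degrees also define systems in $\mathcal P$.

The representation (2) has the least possible state dimension and depends continuously on $\rho$. Hence the systems in $\mathcal M$ whose least-order representation is asymptotically stable, stabilizable or controllable form open classes. So do those with a prescribed order and lag, and so do finite intersections of open classes.

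**Theorem 3.** Let $\mathcal P$ be open with $\mathcal B^*\in\mathcal P$, and let $\lambda$ be the largest lag in $\Sigma\cap\mathcal P$. Then (i)–(iii) of Theorem 2 are equivalent for this $\lambda$, when (i) refers only to responses of systems in $\Sigma\cap\mathcal P$.

*Proof.* Since $\lambda\ge\nu_p$, (ii) and (iii) are equivalent as before.

Assume (ii), and let $\mathcal B(\rho)\in\Sigma\cap\mathcal P$. Its laws have degree at most $\lambda\le T_{\rm ini}$, and after padding they annihilate $\mathcal W_\lambda$. So $y^{\rm f}$ satisfies all $p$ laws at every time in $[0,T_{\rm f}-1]$. By regularity it is the only output that does, which proves (i).

Assume (i), and choose $\mathcal B(\rho)\in\Sigma\cap\mathcal P$ with $k_p=\lambda$. If $T_{\rm ini}<\lambda$, then (4) leaves the constant term of $\rho_p*w$ free, so $y(0)$ is not unique. Hence $T_{\rm ini}\ge\lambda$. For $a\in\mathcal A_\lambda$ and small $\epsilon\ne0$, replacing $\rho_p$ by $\rho_p+\epsilon a$ again gives a system in $\Sigma\cap\mathcal P$. On $[-T_{\rm ini},T_{\rm f}-1]$ the common response obeys both laws, so it obeys $a$. As $a$ is arbitrary, (ii) follows. ∎

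It remains to compute $\lambda$ under controllability, the standing assumption of [3] and [9]. For a law $a$ of degree $k$, write $\hat a(z)=\sum_j a_jz^{k-j}$. Let $E_k(z)$ have rows $\hat a(z)$, with $a$ running through a basis of $\mathcal A_k$. Let $\alpha_k$ and $\beta_k$ be the least and greatest rank of $E_k(z)$ over $z\in\mathbb C$.

Consider a polynomial matrix with independent rows. The largest degree of its maximal minors, minus the degree of their greatest common divisor, depends only on its row space over $\mathbb R(z)$. Indeed, a change of basis multiplies all these minors by one rational function; compare [13]. Let $\mu_k$ be this number for the row space of $E_k$. For a nondecreasing tuple $(k_1,\dots,k_i)$, consider the condition

$$k_i\ge\nu_i,\qquad\alpha_{k_i}\ge i,\qquad\text{and}\qquad\big(\beta_{k_i}>i\ \text{ or }\ k_1+\dots+k_i=\mu_{k_i}\big).\tag{C$_i$}$$

**Proposition 1.** Suppose that $\mathcal B^*$ is controllable. Put $\hat\nu_0=0$, and let $\hat\nu_i$ be the least $k\ge\hat\nu_{i-1}$ for which $(\hat\nu_1,\dots,\hat\nu_{i-1},k)$ satisfies (C$_i$). These numbers exist. The largest lag of a controllable system in $\Sigma$ is the largest $k$ such that

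$$\hat\nu_{p-1}\le k\le\min\Big\{L,\ N-\sum_{i<p}\hat\nu_i\Big\}$$

and $(\hat\nu_1,\dots,\hat\nu_{p-1},k)$ satisfies (C$_p$).

*Proof.* Let $\rho_i\in\mathcal A_{k_i}$ be a regular family with nondecreasing degrees, and let $R_i(z)$ have rows $\hat\rho_1,\dots,\hat\rho_i$. Eliminating the state in (2) shows that $\ker(zI-A,\ -B)$ is isomorphic to $\ker R_p(z)$. By the Hautus test, $\mathcal B(\rho)$ is controllable if and only if $R_p(z)$ has full row rank for every $z\in\mathbb C$.

Prepending a zero coefficient maps $\mathcal A_k$ into $\mathcal A_{k+1}$ without changing $\hat a$. So the rows of $R_i$ are real combinations of the rows of $E_{k_i}$. Since the leads are independent, the largest degree of a maximal minor of $R_i$ is $k_1+\dots+k_i$. If $\beta_{k_i}=i$, the two matrices have the same rational row space, and so

$$\deg\gcd(\text{maximal minors of }R_i)=k_1+\dots+k_i-\mu_{k_i}.\tag{9}$$

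Controllability therefore implies (C$_1$),…,(C$_p$).

Conversely, suppose that $k_1\le\dots\le k_p$ satisfy these conditions. We choose the laws successively, keeping the leads independent and $R_i(z)$ of full row rank for all $z$. If $\beta_{k_i}=i$, any $\rho_i\in\mathcal A_{k_i}$ with an independent lead will do, by (9), and one exists because $k_i\ge\nu_i$.

Suppose that $\beta_{k_i}>i$. For fixed $z$, consider the laws $a$ in the complexification of $\mathcal A_{k_i}$ for which $\hat a(z)$ lies in the row space of $R_{i-1}(z)$. They form a subspace of codimension $\operatorname{rank}E_{k_i}(z)-(i-1)$. This is at least one for all $z$, and at least two for all but finitely many $z$. The algebraic set of such pairs $(z,a)$ thus has dimension less than $\dim\mathcal A_{k_i}$, and its projection lies in a proper algebraic subset. A generic real $\rho_i\in\mathcal A_{k_i}$ avoids this subset and has an independent lead.

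We have shown that the conditions (C$_i$) describe exactly the ordered degrees of controllable systems that obey the data. For such degrees, (C$_i$) remains true when each $k_j$, $j<i$, is lowered to any value at least $\nu_j$. This is clear if $\beta_{k_i}>i$. Otherwise, the argument for (9) applied to $r_1,\dots,r_i$ gives $\sum_{j\le i}\nu_j\ge\mu_{k_i}=\sum_{j\le i}k_j$, so no degree can be lowered.

By induction, $\hat\nu_i$ exists and $\hat\nu_i\le k_i$ for every controllable system in $\Sigma$, of which $\mathcal B^*$ is one. Replacing $k_1,\dots,k_{p-1}$ by $\hat\nu_1,\dots,\hat\nu_{p-1}$ preserves all the conditions, the lag and the order bound. This proves the formula. ∎

## V. Numerical Example

We first revisit [10, Example 1], where $m=p=L=N=1$. The data are $u=(1,-1,1)$ and $y=(0,1,0)$, and the initial trajectory is the single sample $(-2,1)$. Here $\nu_1=L_{\max}=1$, and $\mathcal W_1$ is defined by

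$$y(t)=y(t-1)+u(t-1),\qquad u(t)=-u(t-1).$$

It is shown in [10] that the response to $u^{\rm f}(t)=2(-1)^t$ can be predicted. Theorem 2 shows that, for every $T_{\rm f}$, this is the only such input.

The second example shows the role of the order bound and of chains with several links. Let $m=1$, $p=2$ and $L=2$, and let the true system be

$$y_1(t)=u(t),\qquad y_2(t)=u(t-2).$$

Write samples as $(u,y_1,y_2)$, and put $f=(1,1,0)$ and $g=(0,0,1)$. The data consist of the trajectory $(0,f,0,g)$ and an initial trajectory of two zero samples. Then

$$\mathcal W_0=\operatorname{span}\{f,g\},\qquad\mathcal W_1=\operatorname{span}\{(0,f),(f,0),(0,g)\},\qquad\mathcal W_2=\operatorname{span}\{(0,f,0),(f,0,g)\}.$$

Thus $(\nu_1,\nu_2)=(0,2)$, and we take the two true equations as $r_1$ and $r_2$. For the unit step input, $w^0=(f,f,f+g,f+g,\dots)$ and $h_2=(g,0,0,\dots)$. This gives the following values.

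| | $k=0$ | $k=1$ | $k=2$ |
|---|---|---|---|
| $\tau_0(k)$ | $\infty$ | $3$ | $0$ |
| $\tau_2(k)$ | $\infty$ | $1$ | $0$ |

For every $N\ge2$ we have $L_{\max}=2$, and PredictAndWeave returns null at its first step. Now take $F=(1\ \ 0)$, so that $\phi_1=0$ and $\phi_2=\infty$.

- If $N=2$, every chain has infinite weight, and $y_1$ is determined for all time.
- If $N=3$, the best one-link chain is $(1,1)$, of weight $3$. The two-link chain $(2,2),(1,1)$ has weight $1$, and $T_F=1$.
- If $N\ge4$, the chain $(1,2)$ gives $T_F=0$.

For $N=3$, the construction in Lemma 4 can be taken to give

$$y_1(t)=u(t)+y_2(t-1),\qquad y_2(t)=u(t-2)+\epsilon u(t).$$

These systems have order three and explain the data. They predict $y_1(0)=1$ and $y_1(1)=1+\epsilon$. Considering only one-link chains would have overestimated the horizon by two samples.

## VI. Conclusion

For noise-free data and known bounds on the lag and order, we found the exact horizon over which a linear function of the output is determined, and the inputs for which it reaches a given length. For the full output, the condition of Stevens and Coulson is necessary as well as sufficient, and this remains true at the appropriate depth in every open model class. Our formula does not decide whether individual samples after the first undetermined one are again determined. That question remains open here, as do the horizon of selected outputs under further prior knowledge and the case of noisy data.

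## References

[1] I. Markovsky and P. Rapisarda, "Data-driven simulation and control," *International Journal of Control*, vol. 81, no. 12, pp. 1946–1959, 2008.

[2] J. Coulson, J. Lygeros, and F. Dörfler, "Data-enabled predictive control: In the shallows of the DeePC," in *European Control Conference*, 2019, pp. 307–312.

[3] J. C. Willems, P. Rapisarda, I. Markovsky, and B. De Moor, "A note on persistency of excitation," *Systems & Control Letters*, vol. 54, no. 4, pp. 325–329, 2005.

[4] Y. Yu, S. Talebi, H. J. van Waarde, U. Topcu, M. Mesbahi, and B. Açıkmeşe, "On controllability and persistency of excitation in data-driven control: Extensions of Willems' fundamental lemma," arXiv:2102.02953, 2021.

[5] A. Iannelli, M. Yin, and R. S. Smith, "Design of input for data-driven simulation with Hankel and Page matrices," in *IEEE Conference on Decision and Control*, 2021.

[6] D. Li, K. Zhang, Z. Li, and Z. Song, "Quantifying data informativity for behavioral system characterization," arXiv:2612.45151.

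[7] H. J. van Waarde, J. Eising, M. K. Camlibel, and H. L. Trentelman, "The informativity approach: To data-driven analysis and control," *IEEE Control Systems Magazine*, vol. 43, no. 6, pp. 32–66, 2023.

[8] I. Markovsky and F. Dörfler, "Identifiability in the behavioral setting," *IEEE Transactions on Automatic Control*, vol. 68, pp. 1667–1677, 2023.

[9] M. K. Camlibel and P. Rapisarda, "Beyond the fundamental lemma: From finite time series to linear system," arXiv:2405.18962, 2024.

[10] J. Stevens and J. Coulson, "Informativity for data-driven prediction," arXiv:2604.11726, 2026.

[11] J.-M. Dion, C. Commault, and J. van der Woude, "Generic properties and control of linear structured systems: A survey," *Automatica*, vol. 39, no. 7, pp. 1125–1144, 2003.

[12] J. C. Willems, "From time series to linear system, Part I: Finite dimensional linear time invariant systems," *Automatica*, vol. 22, no. 5, pp. 561–580, 1986.

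[13] G. D. Forney, Jr., "Minimal bases of rational vector spaces, with applications to multivariable linear systems," *SIAM Journal on Control*, vol. 13, no. 3, pp. 493–520, 1975.
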